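# The Worst-Case Number of Newton Steps in Exterior Point Algorithms with a Prescribed Penalty Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the algorithm of Al-Sultan and Murty for the nearest point in a simplicial cone in $\mathbf R^n$. It penalizes the $r$th power of each constraint violation and takes one full Newton step after each reduction of the penalty parameter. We work with well-conditioned, normalized problems.

For $r\ge3$, small $\varepsilon$ and $n\ge C\log(1/\varepsilon)$, the best nonincreasing schedule of parameters fixed in advance needs $\Theta(\sqrt n\,\varepsilon^{-1/(r-2)})$ steps in the worst case to reach accuracy $\varepsilon$. For the quartic penalty this is $\Theta(\sqrt{n/\varepsilon})$. For $r=2$, every such schedule needs $2^{\Omega(n)}$ steps to guarantee a small constant accuracy. Every geometric schedule fails to converge on some problem. For nonincreasing schedules chosen with full knowledge of the data we prove a weaker bound: $\Omega(n/\log n)$ steps can be needed for accuracy $n^{-2r}$.

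**Key words:** Exterior penalty methods, nearest point problems, Newton step, iteration complexity, lower bounds.

## 1 Introduction

Let $Q$ be a nonsingular matrix of order $n$ and let $q\in\mathbf R^n$. The point of the cone $\mathrm{Pos}(Q)=\{Q\lambda:\lambda\ge0\}$ nearest to $q$ is $Q\lambda^*$, where $\lambda^*$ minimizes $\|q-Q\lambda\|^2$ over $\lambda\ge0$. Al-Sultan and Murty [2] compute it by means of the functions

$$f_r(\lambda,\mu)=\|q-Q\lambda\|^2+\frac1\mu\sum_j(\max\{0,-\lambda_j\})^r .$$

They alternate between multiplying $\mu$ by a factor $\rho<1$ and taking a single Newton step. For $r=4$ they prove that this succeeds with a factor that depends on the data and the target accuracy. In their experiments on random problems, the fixed factors $0.02$, $0.3$ and $0.4$ gave about 6, 38 and 70 steps for $r=2,3,4$, almost regardless of $n$.

The theorem and the experiments are far apart. Take $Q=I$ and $q=-(1,\dots,1)^T/\sqrt n$. Accuracy $\varepsilon$ then requires a final parameter $\mu_*=O(\varepsilon^3/n)$, and formula (13) of [2] gives $1-\rho=O(\mu_*)$. The resulting number of steps is at least of order $n/\varepsilon^3$.

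We determine how far this can be improved. Our results concern unit step lengths, nonincreasing parameters, and problems in which $\|Q\|$, $\|Q^{-1}\|$ and the distance from $q$ to the cone are bounded by a constant.

- For $r\ge3$, an explicit schedule has error $O((\sqrt n/N)^{r-2})$ after $N$ steps (Theorem 1).
- No schedule fixed in advance improves on this order in the range $\sqrt n\le N\le2^{cn}$. For $r=2$, none guarantees a small constant error within $2^{cn}$ steps (Theorem 2). Thus the worst-case ranking of $r=2,3,4$ is the reverse of the experimental ranking.
- For every initial parameter and every factor $\rho<1$, there is a problem on which the iterates eventually stay a constant distance from the solution (Theorem 3).
- There is a single problem on which every schedule, even one tailored to that problem, needs $\Omega(n/\log n)$ steps to reach accuracy $n^{-2r}$ (Theorem 4).

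We do not know whether the last bound is sharp, and we prove nothing about the versions with line searches.

The closest earlier negative results that we know concern cycling. For $r=2$, the step becomes that of the primal-dual active set method as $\mu\to0$. That method can cycle for $P$-matrices [3], and even for positive definite matrices [5]. These examples use a suitable starting point and involve no continuation. Here the starting point is prescribed, the schedule is arbitrary, and a very small departure from the exterior path has to be turned into a large permanent error.

The lower bounds of [1, 6] for interior point methods concern iterates confined to a neighborhood of the central path. We impose no such condition. Local convergence results [7] and complexity bounds [8] are known for quadratic penalty methods that solve each subproblem approximately. Our upper bound follows the usual short-step pattern [9]. The idea of controlling the Hessian of a power function componentwise along a homotopy appears in [4].

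Norms are Euclidean or spectral. Throughout, $r\ge2$ is an integer, and

$$p=r-1,\qquad \theta=1-1/p,\qquad u_j=\max\{0,-\lambda_j\}.$$

We call $u_j$ the *depth* of the coordinate $\lambda_j$. An argument in parentheses, as in $\lambda(k)$, gives the iteration, which we also call the *time*. For $\Lambda\ge1$, a problem is *$\Lambda$-bounded* if $\|Q\|$, $\|Q^{-1}\|$ and $\|q-Q\lambda^*\|$ are at most $\Lambda$. The letters $c$ and $C$ denote positive constants, not always the same. They depend only on $r$, and in Section 2 also on $\Lambda$.

## 2 The Algorithm and an Upper Bound

### Basic Algorithm

A *schedule* is a sequence $\mu_1\ge\mu_2\ge\dots>0$. Put $t_k=r/(2\mu_k)$.

**Initialization** Set $\lambda(0)=Q^{-1}q$.

**General step** Obtain $\lambda(k)$ from $\lambda(k-1)$ by one Newton step of length 1 for $f_r(\cdot,\mu_k)$.

As in [2], only negative coordinates contribute penalty terms to the Hessian. The *error* at time $k$ is $E_k=\|Q\lambda(k)-Q\lambda^*\|$.

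### Convergence Results

**Theorem 1:** Let $r\ge3$ and $\Lambda\ge1$. There are positive constants $\mu_0,a,C$, depending only on $r$ and $\Lambda$, such that the schedule

$$\mu_k=\mu_0\left(1+ak\,n^{-(r-2)/(2r-2)}\right)^{-(r-1)(r-2)}$$

gives $E_k\le C(\sqrt n/k)^{r-2}$ for all $k\ge1$, on every $\Lambda$-bounded problem of dimension $n$.

**Proof:** Let $M=Q^TQ$. Half the gradient of $f_r$ is $F_t(\lambda)=M(\lambda-\lambda(0))-t\,(u_j^p)_j$. Its Jacobian is $M+D$, where $D=\mathrm{diag}(ptu_j^{p-1})$. Define

$$s=t^{-1/(p-1)},\quad \nu=n^{(p-1)/(2p)},\quad \psi=\nu\,t^{1/(p(p-1))},\quad \pi(\lambda,t)=\|(I+D)^{-1}F_t(\lambda)\|/s .$$

*The exterior path.* Let $\hat\lambda$ be the zero of $F_t$, with depths $\hat u$. Since $\hat\lambda$ minimizes $f_r$, we have $\|Q\hat\lambda-q\|\le\|Q\lambda^*-q\|\le\Lambda$. Hence $\|t(\hat u_j^p)_j\|\le\Lambda^2$, and Hölder's inequality gives

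$$\|\hat u\|\le\nu(\Lambda^2/t)^{1/p}\le\Lambda\psi s .$$

The vector $\hat\lambda+\hat u$ satisfies the optimality conditions of the nearest point problem for $q+Q\hat u$, with residual $Q\hat\lambda-q$. The residual of a projection onto a closed convex cone is nonexpansive. Therefore $\|Q\hat\lambda-Q\lambda^*\|\le\|Q\hat u\|\le\Lambda^2\psi s$.

*A Newton step.* The matrix $(M+D)^{-1}(I+D)=I+(M+D)^{-1}(I-M)$ has norm at most a constant $B_1$. So the Newton step $h$ satisfies $\|h\|\le B_1\pi s$. Suppose $B_1\pi\le1$, and let $u'$ be the depths after the step. Taylor's theorem gives

$$|F_t(\lambda+h)_j|\le Ct(u_j'+s)^{p-2}h_j^2\le C\left(1+pt(u_j')^{p-1}\right)h_j^2/s .$$

It follows that $\pi(\lambda+h,t)\le B_2\,\pi(\lambda,t)^2$ for a constant $B_2$.

Put $\pi_0=\min\{1/(4B_1),1/(16B_2)\}$. If $\pi(\lambda,t)\le\pi_0$, repeated Newton steps at fixed $t$ converge to $\hat\lambda$ and have total length at most $s$. In that case

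$$\|u\|\le(\Lambda\psi+1)s,\qquad \|Q\lambda-Q\lambda^*\|\le(\Lambda^2\psi+\Lambda)s. \tag{1}$$

*A change of parameter.* Let $0\le\sigma\le1$. Since $tu_j^p/(1+ptu_j^{p-1})\le u_j$, we have

$$\pi(\lambda,(1+\sigma)t)\le2\left(\pi(\lambda,t)+\sigma\|u\|/s\right). \tag{2}$$

Initially $\|u(0)\|\le\|\lambda(0)-\lambda^*\|\le\Lambda^2$. Hence $\pi(\lambda(0),t_0)\le\Lambda^2t_0^{1/(p-1)}\le\pi_0$ for a small constant $t_0\le1$. Take $\mu_0=r/(2t_0)$, so that $t_k=t_0(1+ak/\nu)^{p(p-1)}$.

At $t_k$ we have $c\le\psi\le\nu+ak$. For $a\le1$, the next relative increase of $t$ is $\sigma\le Ca/(\nu+ak)$. Choose $a$ so small that $\sigma\le1$ and $\sigma(\Lambda\psi+1)\le\pi_0$. By (1) and (2), the change of parameter raises $\pi$ from at most $\pi_0$ to at most $4\pi_0$. The Newton step brings it back to at most $\pi_0$. So (1) holds at every iterate, and

$$E_k\le C\psi s=C\nu t_k^{-1/p}\le C\nu^p/k^{p-1}=C(\sqrt n/k)^{p-1}.\qquad∎$$

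## 3 A Trap for the Newton Iterates

If two nearly parallel constraints become violated in the same step, the next Newton step moves toward their remote intersection. Such a pair amplifies a sudden movement, although it does not react in this way to a slow one. We chain pairs into a *ladder*, which doubles a disturbance at every step. The ladder starts a *ring*, which sustains the disturbance forever. Together they form a *trap*.

### The Newton Step in Terms of Forces

Put $x=Q\lambda-q$, so that $\lambda=b+Ax$ with $A=Q^{-1}$ and $b=Q^{-1}q$. We call the $x_i$ *variables* and the $\lambda_j$ *coordinates*. A problem can be specified by writing the coordinates as affine functions of the variables, with $A$ nonsingular. Then $x(0)=0$ and $E_k=\|x(k)-x^*\|$, where $x^*=Q\lambda^*-q$.

Let $\kappa_j(k)=pt_k\,u_j(k-1)^{p-1}$ if $\lambda_j(k-1)<0$, and let $\kappa_j(k)=0$ otherwise. The *force* of coordinate $j$ at time $k$ is

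$$y_j(k)=-\kappa_j(k)\left(\lambda_j(k)-\theta\lambda_j(k-1)\right). \tag{3}$$

**Lemma 1:** The point $x(k)$ minimizes

$$\|x\|^2+\sum_j\kappa_j(k)\left((b+Ax)_j-\theta\lambda_j(k-1)\right)^2 .$$

Moreover $x(k)=A^Ty(k)$, and

$$y_j(k)\le t_k\,u_j(k)^p. \tag{4}$$

**Proof:** Expression (3) is the tangent of the convex function $\lambda_j\mapsto t_ku_j^p$ at $\lambda_j(k-1)$, evaluated at $\lambda_j(k)$. This gives (4). It also shows that the Newton equation is $x(k)=A^Ty(k)$, which is the optimality condition of the stated quadratic. ∎

### The Construction

A trap has an *input* $z$, which is an affine function of variables outside the trap. The variables of a trap occur only in its own coordinates.

The ladder has levels $\ell=1,\dots,L$. Put $d_\ell=2^{\ell-L}$ and $w_0=z$. Level $\ell$ has variables $f_\ell,w_\ell$ and coordinates

$$\alpha_\ell=d_\ell-w_{\ell-1}+f_\ell,\qquad \beta_\ell=\alpha_\ell+d_\ell-\frac{w_\ell}{12p}.$$

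The ring counts as level $L+1$. It has three groups, indexed by $i$ modulo 3. Group $i$ has the five variables $w_{is},\ \eta^2f_{is},\ \eta e_i$ and the five coordinates $\eta^2\alpha_{is},\ \eta^2\beta_{is},\ \eta h_i$, where $s=1,2$ and

$$\begin{aligned}
\alpha_{is}&=(4s-3)-\zeta_i+f_{is}, &\qquad W_i&=w_{i1}+w_{i2},\\
\beta_{is}&=\alpha_{is}+1-w_{is}, & S&=\textstyle\sum_i(W_i-e_i),\\
h_i&=H-W_i+e_i, & \zeta_i&=\chi_iw_L-G_2S-G_1(e_{i-1}+G_0W_{i-1}).
\end{aligned}$$

Here $\chi_1=1$ and $\chi_2=\chi_3=0$. We put $\omega=1/(2p)$ and $H=\omega/16$. The constants $G_0,G_1,G_2$, and after them the small constant $\eta>0$, are chosen below and depend only on $p$.

We write $X$ for the vector of the $2L+15$ variables of the trap.

**Lemma 2:** There is a constant $C_1$, depending only on $p$, with the following property. Let $G_0,G_1,G_2$ be arbitrary and let $\eta$ be small enough in terms of them. Suppose $k\ge0$ and $z(j)\le0$ for all $j<k$. Then for $0\le\ell\le L$, the variables above level $\ell$ vanish at all times up to $k+\ell$. For all $j\ge k$,

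$$\|X(j)\|\le C_1\left(\min\{2^{j-k}d_1,1\}+\max_{k\le i\le j}|z(i)|\right). \tag{5}$$

**Proof:** If $X=0$ and $z\le0$, all coordinates of the trap are positive. Their forces then vanish at the next time, and so does $X$. Likewise, if the variables above level $\ell$ vanish, the coordinates above level $\ell+1$ are positive, so the variables above level $\ell+1$ vanish at the next time. This proves the first assertion.

Let $j>k$ and $\ell=\min\{j-k,L+1\}$. At time $j-1$, the negative coordinates of the trap lie in levels at most $\ell$. Let $X^\circ$ make all coordinates of these levels vanish when $z=0$, with the higher variables equal to zero.

In the ladder this means $w_i=12p\,d_i$ and $f_i=w_{i-1}-d_i$. In the ring it means $w_{is}=1$, $e_i=2-H$ and $f_{is}=\zeta_i-(4s-3)$, so the ring part has norm at most 3 for small $\eta$. Thus $\|X^\circ\|\le C\min\{2^{j-k}d_1,1\}$, with $C$ depending only on $p$.

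Keep the variables outside the trap at their values at time $j$. Consider the vector $\theta X(j-1)+(1-\theta)X^\circ$, with $z(j)-\theta z(j-1)$ added to its component $f_1$. It annihilates every penalty term of the trap in the quadratic of Lemma 1. By minimality,

$$\|X(j)\|\le\theta\|X(j-1)\|+\|X^\circ\|+|z(j)|+|z(j-1)|.$$

Iterating from $X(k)=0$ gives (5). ∎

If $|z|\le1$ at all times, then (5) with $k=0$ bounds $|w_L|$ and all $|w_{is}|$ by $C_2=2C_1$. We now fix

$$C_3=p(4C_2+1),\quad G_0=\frac{C_3}{\omega},\quad G_2=\frac{2(C_2+1)}{H},\quad G_1=\frac2H\left(8+C_2+G_2(6C_2+3C_3)\right).$$

### The Ring

While a pair of group $i$ is violated, $W_i$ is large and keeps $h_i$ negative. When the pair is released, $W_i$ collapses, but $h_i$ stays near zero a little longer. This makes $\zeta_{i+1}$ jump, so that a pair of the next group becomes violated. The term $-G_2S$ prevents the ladder from interfering once the motion has begun.

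**Lemma 3:** There are constants $\eta>0$ and $K\ge1$, depending only on $p$, with the following property. Suppose $|z|\le1$ at all times. Suppose that at some time $k_0\ge1$ the ring variables vanish, $w_L\ge4$ and $t_{k_0}\ge K$. Then $S(j)\ge H/2$ for all $j>k_0$.

**Proof:** Constants in $O(\cdot)$ depend only on $p$. The symbol $o(1)$ denotes a quantity bounded by $C(\eta)K^{-1/p}$, uniformly in time and in the schedule. We first take $\eta$ small and then $K$ large. We name the coordinates $\alpha,\beta,h$, but their depths and their forces $y[\cdot]$ always refer to the actual coordinates $\eta^2\alpha,\eta^2\beta,\eta h$.

*Bounds and force equations.* Let $\bar e$ and $\bar f$ be the largest values of $|e_i|$ and $|f_{is}|$ up to some time. Up to that time, the equation $x=A^Ty$ gives

$$\eta^2f_{is}=y[\alpha_{is}]+y[\beta_{is}],\qquad e_i=y[h_i]/\eta+O(\eta^2\bar f).$$

Substitute (3) into these equations. The first makes $f_{is}$ a convex combination of 0 and two numbers of absolute value at most $\theta\bar f+O(1+\bar e)$. Hence $\bar f=O(1+\bar e)$. The second makes $e_i$ a convex combination of a number $O(\eta^2\bar f)$ and a number of absolute value at most $\theta\bar e+4C_2+1$. For small $\eta$ it follows that $\bar e\le C_3$ and $\bar f=O(1)$.

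Including the equation for $w_{is}$, we obtain

$$\eta^2f_{is}=y[\alpha_{is}]+y[\beta_{is}],\qquad e_i=y[h_i]/\eta+O(\eta^2),\qquad w_{is}=-\eta^2y[\beta_{is}]+O(\eta^2). \tag{6}$$

In particular, all ring forces are bounded in absolute value by some $Y=Y(\eta)$.

From now on all times are at least $k_0$, and a prime denotes the next time. Call a coordinate *firm* at time $j$ if it is negative and, when $p>1$, its depth satisfies $t_ju^p\ge\eta^{3p}$.

A firm coordinate has $\kappa'\ge\eta^{3p}K^{1/p}$, so (3) gives $\lambda'=\theta\lambda+o(1)$. A coordinate that is not firm has depth $o(1)$. A coordinate is firm if its depth is at least $\eta^3$ or, by (4), if its force is at least $\eta^2$.

*Facts about a pair.* We omit the indices $i,s$.

**(a)** If $\beta\ge0$, then $w'=O(\eta^2)$. If also $\zeta'\le0$ and $\alpha'<0$, then $y[\alpha]'\le-\eta^2$.

Indeed $y[\beta]'=0$, so (6) gives the bound on $w'$ and the equation $y[\alpha]'=\eta^2(\alpha'-(4s-3)+\zeta')$.

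**(b)** If $\beta<0$ or $\zeta\ge8$, then $\alpha$ is firm.

Let $\beta<0$. If $w\le1/2$, then $\alpha\le-1/2$. If $w>1/2$, then (6) gives $y[\alpha]\ge1$. Now let $\beta\ge0$ and $\zeta\ge8$. Then $\alpha-f\le-3$, so either $\alpha\le-1$ or $f\ge2$. In the latter case $y[\alpha]\ge2\eta^2$, because $y[\beta]\le0$ by (4).

**(c)** If $\alpha$ is firm or $\zeta'\le0$, the depth $u$ of $\alpha$ satisfies $u'\le\theta u+o(1)$.

This is clear if $\alpha$ is firm. Otherwise $\beta\ge0$ by (b), and the claim follows from (a) and (3).

**(d)** We always have $w\ge-O(\eta^2)$. If $\beta$ is firm, or if $\beta$ and $\beta'$ are both negative, then $W'\ge\omega$.

Under either hypothesis $\alpha$ is firm and $\beta'\le\theta\beta+o(1)$. Therefore

$$w'=1+\alpha'-\beta'\ge1/p+\theta w-o(1). \tag{7}$$

If $y[\beta]'\le0$, the lower bound on $w'$ follows from (6). If $y[\beta]'>0$, then $\beta$ and $\beta'$ are negative, and it follows by induction from (7). The bound on $W'$ now follows from (7) and the lower bound for the other pair.

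*Facts about $h_i$.* Call a time *guarded* if $S\ge H/2$ at that time.

**(e)** If $W_i\ge\omega$, then $h_i$ is firm.

Since $h_i-e_i=H-W_i$, either $h_i\le-\omega/4$ or $e_i\ge\omega/2$. In the latter case (6) shows that the force exceeds $\eta^2$.

**(f)** If some $h_i\le o(1)$, the time is guarded.

We have $S=\sum_i(H-h_i)$, so it suffices to show that every term is at least $-O(\eta^2)$. This is clear if $h_i<0$. If $h_i\ge0$, then (4) and (6) give $e_i\le O(\eta^2)$. Hence $H-h_i=W_i-e_i\ge-O(\eta^2)$ by (d).

**(g)** At a guarded time, $\zeta_{i+1}\le0$ if $W_i\ge\omega$ or if $h_i$ was nonnegative at the preceding time.

Indeed $|w_L|-G_2S\le-1$, and in both cases $e_i+G_0W_i\ge-O(\eta^2)$.

**(h)** If $W_i=O(\eta^2)$ and $h_i\le o(1)$, then $y[h_i]\le-\eta^2$ and $\zeta_{i+1}\ge8$.

Here $e_i\le-H+O(\eta^2)+o(1)$. The claims follow from (6) and the choice of $G_1$.

*Stages.* Put $\xi=\min\{1/2,(\eta^2/Y)^{1/p}\}$. We say that *stage $i$ begins at time $k$* if the following hold at that time.

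1. One of the $\beta_{is}$, which we call $\beta^\circ$, is at most $-1$.
2. All coordinates of group $i+1$ are nonnegative.
3. In group $i-1$, both $\beta$'s are nonnegative and the other three coordinates have depth at most $\xi\eta^2$.

Stage 1 begins at time $k_0$. Suppose that stage $i$ begins at time $k$. By (d), $W_i(k+1)\ge\omega$. If $W_i\ge\omega$ at all later times, they are all guarded by (e) and (f), and we are done.

Otherwise let $\bar k\ge k+2$ be the first time after $k$ with $W_i<\omega$. We show that stage $i+1$ begins at time $\bar k$ or $\bar k+1$, and that all times after $k$, up to and including that one, are guarded. This will prove the lemma.

By (e), $h_i$ is firm for $k<j<\bar k$. So $h_i\le o(1)$ for $k<j\le\bar k$, and these times are guarded.

*Group $i+1$ waits.* By (g), $\zeta_{i+1}\le0$ for $k<j<\bar k$. If the group is nonnegative at one time, then at the next time its $f$'s vanish and its $w$'s and $e$ are $O(\eta^2)$. By induction, the group stays nonnegative up to time $\bar k-1$, and $h_{i+1}(\bar k)>0$.

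By (g) again, $\zeta_{i-1}=\zeta_{i+2}\le0$ for $k<j\le\bar k$. The same holds at time $\bar k+1$ if that time is guarded.

*Group $i-1$ is cleared.* At the times just listed, induction with (a), (h) and (3) gives the following. Both $\beta$'s of group $i-1$ remain nonnegative, and $W_{i-1}=O(\eta^2)$. If one of the other three coordinates is negative, then its force is at most $-\eta^2$. Such a coordinate was therefore negative at the preceding time, and its depth has decreased.

Let $u$ be the depth of one of these three coordinates, and let $U$ be the depth of $\beta^\circ$. At time $k$ we have $u\le\xi U$, and this inequality persists. For if $u'>0$, then $0<u\le\xi U$, and (3) together with $\xi^pY\le\eta^2$ gives

$$u'\le\theta u-\frac{\eta^2}{pt'u^{p-1}}\le\xi\left(\theta U-\frac{Y}{pt'U^{p-1}}\right)\le\xi U'.$$

By (d), $\beta^\circ$ is nonnegative at time $\bar k-1$ or at time $\bar k$. Hence all of group $i-1$ is nonnegative at time $\bar k$. It remains so at time $\bar k+1$ if that time is guarded.

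*Group $i$ becomes shallow.* We claim that $\theta^{\bar k-k-1}=o(1)$. This is trivial for $p=1$, where $\theta=0$. For $p>1$ we always have $U'\ge\theta U-o(1)$, whether or not $\beta^\circ$ is firm. Since $U(k)\ge\eta^2$ and $U$ vanishes at time $\bar k-1$ or $\bar k$, the claim follows.

Let $k<j<\bar k$. If $h_{i-1}(j)<0$, then both $\alpha_{is}$ are firm at time $j$, by (h) and (b). Otherwise $\zeta_i(j+1)\le0$, by (g). In either case (c) applies. Also $h_i$ is firm at time $j$.

The depths of $\alpha_{i1},\alpha_{i2},h_i$ at time $\bar k$ are therefore $O(\theta^{\bar k-k-1})+o(1)=o(1)$. Since $w_{is}(\bar k)\le\omega+O(\eta^2)$, both $\beta_{is}(\bar k)$ are positive. So conditions 2 and 3 for stage $i+1$ hold at time $\bar k$.

*The next stage begins.* If $\zeta_{i+1}(\bar k)\ge4$, then $\beta_{i+1,1}(\bar k)\le-1$, and stage $i+1$ begins at time $\bar k$. This always happens for $p=1$. In that case every negative coordinate is firm, so both $\beta_{is}(\bar k-1)$ are nonnegative by (d). Then (a) and (h) give $\zeta_{i+1}(\bar k)\ge8$.

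It remains to treat $p>1$ with $\zeta_{i+1}(\bar k)<4$. The second pair of group $i+1$ is then still nonnegative at time $\bar k$. We show that $h_i$ is still firm at that time.

Since $\theta\ge1/2$, the preceding estimate shows that the depth $u$ of $h_i$ is already $o(1)$ at time $\bar k-1$. Recall that $e_i=W_i-H+h_i$. By (6), the force of $h_i$ is at least $\eta\omega/2$ at time $\bar k-1$, and at least $-2\eta H$ at time $\bar k$. By (4), $t_{\bar k}u^p\ge\eta\omega/2$. By (3), the depth at time $\bar k$ is at least

$$u\left(\theta-\frac{4H}{p\omega}\right)\ge\frac u4 .$$

So $h_i$ is firm at time $\bar k$.

It follows that $h_i(\bar k+1)=o(1)$, so time $\bar k+1$ is guarded. By (a), $W_i(\bar k+1)=O(\eta^2)$. Now (h) gives $\zeta_{i+1}(\bar k+1)\ge8$, and hence $\beta_{i+1,2}(\bar k+1)\le-1$. This is condition 1, and condition 2 was verified above. Finally $\zeta_i(\bar k+1)\le0$ by (g), so condition 3 follows from (c) and (a). ∎

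### The Ladder

**Lemma 4:** The following holds after the constant $K$ is enlarged. Let $R\ge1$ and $k\ge1$. Suppose that $|z|\le1$ at all times, that $z(j)\le0$ for $j<k$, and that

$$z(k)\ge3d_1,\qquad |z(j)|\le R\,2^{j-k}d_1\ \ (j\ge k),\qquad t_kd_1^{p-1}\ge KR .$$

Let $X^*$ be any vector with $f_1\ge2d_1$ and all other components zero. Then

$$\|X(j)-X^*\|\ge c\min\{2^{j-k}d_1,1\}\qquad\text{for all }j\ge k .$$

**Proof:** The case $j=k$ holds because $X(k)=0$. We show by induction that $w_\ell(k+\ell)\ge6d_\ell$ for $1\le\ell\le L$.

At time $k+\ell-1$ we have $w_{\ell-1}\ge3d_\ell$, and $f_\ell=w_\ell=0$ by Lemma 2. Both coordinates of level $\ell$ then have depth at least $d_\ell$, and $\beta_\ell-\alpha_\ell=d_\ell$. In the next step, both have $\kappa\ge KR$.

At time $k+\ell$ the forces above level $\ell$ vanish. Hence $f_\ell=y[\alpha_\ell]+y[\beta_\ell]$ and $w_\ell=-y[\beta_\ell]/(12p)$. By (5), both forces are $O(Rd_\ell)$. Now (3) gives

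$$d_\ell-\frac{w_\ell}{12p}=\beta_\ell-\alpha_\ell=\theta d_\ell+O(d_\ell/K).$$

For large $K$ this yields $w_\ell\ge6d_\ell$, which proves the lemma for $j\le k+L$.

At time $k+L$, Lemma 3 applies. From then on the linear function $S$ of $X$ is at least $H/2$. It has bounded coefficients and vanishes at $X^*$, which proves the lemma for $j>k+L$. ∎

## 4 Lower Bounds

### The Problems

We feed the traps from a block of variables called the *driver*. It has variables $x_1,\dots,x_m$ and coordinates $\lambda_i=x_i-1/\sqrt m$. Put $v=1-\sum_{i\le m}x_i/\sqrt m$. Attach $T\ge0$ traps, with inputs

$$z_i=\frac\gamma T(\bar v_i-v),\qquad 0<\bar v_i\le1,$$

where $\gamma>0$ is a small constant. To reach dimension $n$, add variables $x_j$ with coordinates $x_j+1/\sqrt n$. These variables remain zero throughout.

The norm of $A$ is bounded by a constant. Indeed, each trap has boundedly many bounded entries in each row and column, and the coupling to the driver has norm at most $\sqrt2\gamma$.

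The norm of $A^{-1}$ is also bounded, since

$$w_\ell=12p(\alpha_\ell-\beta_\ell+d_\ell),\qquad f_\ell=\alpha_\ell-d_\ell+w_{\ell-1}.$$

In the ring one recovers the $w$'s, the $e$'s and the $f$'s in turn.

At the optimum we have $x_i=1/\sqrt m$ in the driver and $f_1=\max\{0,\gamma\bar v_i/T-d_1\}$ in trap $i$. All other variables vanish. To verify this, put

$$P=\frac\gamma T\sum_{\text{traps}}f_1,$$

with $P=0$ if $T=0$. Use the multiplier $f_1$ for each $\alpha_1$, the multiplier $(1+P)/\sqrt m$ for each driver coordinate, and zero for the rest.

In particular $\|x^*\|\le2$. Thus all these problems are $\Lambda_r$-bounded, for a constant $\Lambda_r$ depending only on $r$. When $T\le1$ the vector $b$ has bounded norm, so we may also assume $\|q\|\le\Lambda_r$.

By symmetry, all driver coordinates equal $-v/\sqrt m$ at every time. Hence $E_j\ge|v(j)|$. Put $\tau_j=t_jm^{-(p-1)/2}$. As long as $v$ stays positive, Lemma 1 gives

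$$v(j)=\frac{1+P(j)+\theta\kappa\,v(j-1)}{1+\kappa},\qquad \kappa=p\tau_jv(j-1)^{p-1},\qquad v(0)=1, \tag{8}$$

$$\tau_jv(j)^p\ge1+P(j)-v(j). \tag{9}$$

**Lemma 5:** For a small enough constant $\gamma$, we have $0<v\le2$, $|P|\le1/4$ and $|z_i|\le1$ at all times. If $v(k)\le1/12$, then for all $j\ge k$,

$$v(j)\le3v(k),\qquad \tau_jv(j)^p\ge\tfrac12,\qquad v(j+1)\le\theta v(j)+\tfrac5{2p}(2\tau_{j+1})^{-1/p}. \tag{10}$$

**Proof:** Suppose the first assertion holds before time $j$. By (8), $|z_i(j)|\le\gamma(3+|P(j)|)$. Then (5), with $k=0$, gives

$$|P(j)|\le\gamma C_1\left(2+3\gamma+\gamma|P(j)|\right).$$

For small $\gamma$ this implies $|P(j)|\le1/4$. By (8), $0<v(j)\le2$, and so $|z_i(j)|\le1$.

In (10), the first inequality gives $v(j)\le1/4$, so the second follows from (9). The second implies $\tau_{j+1}v(j)^{p-1}\ge(2\tau_{j+1})^{1/p}/2$, so the third follows from (8). Since $(2\tau_{j+1})^{-1/p}\le(2\tau_k)^{-1/p}\le v(k)$, the third implies the first at time $j+1$. ∎

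We also require $p\gamma^2C_1\le1/2$. Since $v>0$, a trap whose input ever reaches $3d_1$ has $f_1\ge2d_1$ at the optimum. So Lemma 4, whenever it applies, bounds $E_j$ from below.

### Schedules Fixed in Advance

Let $\tilde v$ denote the sequence (8) when there are no traps. It depends only on $m$ and the schedule. It is nonincreasing, by (8) and (9).

**Lemma 6:** There is a constant $0<c_1\le1/12$ with the following property. Fix a schedule and integers $m,N\ge1$, and put

$$V=c_1\min\{1,(\sqrt m/N)^{p-1}\}.$$

If $\tilde v(N)\le V/2$, then one trap with $L\le C\log(2N)$ can be attached so that $E_j\ge cV$ for all $j\ge0$, and $E_j\ge c$ for all large $j$.

**Proof:** *Placing the trap.* Let $N'\le N$ be the first time with $\tilde v\le V/2$. For $1\le j\le N'$ put

$$\delta_j=\min\{\tilde v(j-1),V\}-\min\{\tilde v(j),V\},\qquad g_j=1/N+2^{j-N'}.$$

Then $\sum\delta_j\ge V/2$, $\sum g_j\le3$ and $g_{j+1}\le2g_j$. Choose $k$ to maximize $\delta_k/g_k$, and write $\delta=\delta_k$. Then

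$$\delta\ge\frac V6\left(\frac1N+2^{k-N'}\right),\qquad \delta_j\le2^{j-k}\delta\quad(k\le j\le N'). \tag{11}$$

Put $\bar v=\min\{\tilde v(k-1),V\}=\tilde v(k)+\delta$. We have

$$0\le\bar v-\tilde v(j)\le6\cdot2^{j-k}\delta\qquad(j\ge k). \tag{12}$$

For $j\le N'$ this follows by summing the second inequality in (11). For $j>N'$ it follows from the first, since the difference is at most $V$.

Attach a trap with threshold $\bar v$, choosing $L$ so that $3d_1\le\gamma\delta<6d_1$. Then $d_1\ge\gamma V/(36N)$, so $L\le C\log(2N)$. The trap variables vanish up to time $k$, so $v=\tilde v$ up to that time. Thus $z(j)\le0$ for $j<k$, and $z(k)=\gamma\delta\ge3d_1$.

*The effect of the trap on the driver.* With $P=0$, (8) is the Newton map of $\phi(v)=\tau_jv^p+v-1$. Its derivative is $\phi\phi''/(\phi')^2$. On the interval where $0<v\le1/4$ and $\tau_jv^p\ge1/2$, we have $|\phi|\le\tau_jv^p$. The derivative therefore has absolute value at most $\theta$ there.

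For $j>k$, Lemma 5 places both $v(j-1)$ and $\tilde v(j-1)$ in this interval. Hence

$$|v(j)-\tilde v(j)|\le\theta|v(j-1)-\tilde v(j-1)|+|P(j)|.$$

Let $Z_j=\max_{k\le i\le j}|z(i)|$. Iterating and using (5), we get

$$|v(j)-\tilde v(j)|\le p\gamma C_1(2^{j-k}d_1+Z_j). \tag{13}$$

By (12) and (13), $Z_j\le36\cdot2^{j-k}d_1+\frac12(2^{j-k}d_1+Z_j)$. So $Z_j\le73\cdot2^{j-k}d_1$.

*The error.* By (10) and $v(k)\le V$,

$$t_kd_1^{p-1}\ge\frac{m^{(p-1)/2}}{2V^p}\left(\frac{\gamma V}{36N}\right)^{p-1}\ge\frac{(\gamma/36)^{p-1}}{2c_1}.$$

Choose $c_1$ so that this is at least $73K$. Lemma 4, with $R=73$, gives

$$E_j\ge c\min\{2^{j-k}d_1,1\}\qquad(j\ge k). \tag{14}$$

This proves the assertion for large $j$. By (11), it also gives $E_j\ge cV$ for all $j\ge N'$. For $j<k$ we have $E_j\ge\tilde v(j)>V/2$. For $k\le j<N'$, (13) gives $E_j\ge v(j)\ge V/2-C\,2^{j-k}d_1$. Either this bound or (14) is at least $cV$. ∎

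**Theorem 2:** For each $r\ge2$ there are constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, every schedule and every $1\le N\le2^{cn}$, there is a $\Lambda_r$-bounded problem of dimension $n$, with $\|q\|\le\Lambda_r$, on which

$$\min_{0\le k\le N}E_k\ \ge\ c\,\min\left\{1,\ (\sqrt n/N)^{r-2}\right\}.$$

**Proof:** Take $m=\lceil n/2\rceil$, and let $V$ be as in Lemma 6. If $\tilde v(N)>V/2$, use the problem without a trap. Otherwise use Lemma 6. Its trap has $2L+15=O(\log(2N))$ variables, which is at most $n-m$ for small $c$ and large $n_0$. ∎

Fix $r\ge3$ and $\Lambda\ge\Lambda_r$, let $\varepsilon$ be small, and let $n\ge C\log(1/\varepsilon)$. Then $2^{cn}\ge\sqrt n\,\varepsilon^{-1/(r-2)}$. By Theorems 1 and 2, the least number of steps in which one schedule reaches accuracy $\varepsilon$ on every $\Lambda$-bounded problem of dimension $n$ is

$$\Theta\left(\sqrt n\,\varepsilon^{-1/(r-2)}\right).$$

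The lower bound applies to the best iterate, so it holds for every stopping rule.

**Theorem 3:** For each $r\ge2$ there is $c>0$ with the following property. For every $\mu_0>0$ and $0<\rho<1$, there is a $\Lambda_r$-bounded problem on which the schedule $\mu_k=\rho^k\mu_0$ gives $E_k\ge c$ for all large $k$. The problem and its dimension depend on $\mu_0$ and $\rho$.

**Proof:** Take $m=1$. If $\tilde v$ stayed above $1/12$, then $\kappa$ in (8) would tend to infinity, which would force $\tilde v\to0$. So $\tilde v$ falls to $1/12$ or below. Since $\tau_j$ grows geometrically, the last inequality of (10) shows that $\tilde v$ then decreases geometrically. Hence $\tilde v(N)\le c_1N^{-(p-1)}/2$ for large $N$, and Lemma 6 applies. ∎

Theorem 3 covers the three factors used in the experiments of [2]. It is consistent with the convergence proof there, in which $\rho$ is chosen after the data and the target value of $\mu$.

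### Schedules That Depend on the Data

In Theorems 2 and 3 the problem is chosen after the schedule. With many traps we can reverse this order, because each trap forces the algorithm to spend a step near its threshold.

**Theorem 4:** For each $r\ge2$ there are constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, there is a $\Lambda_r$-bounded problem of dimension $n$ on which every schedule gives $E_N>n^{-2r}$ for all $N\le cn/\log n$.

**Proof:** Take $m=1$ and $T=\lfloor c'n/\log n\rfloor$. Put

$$V=c_2T^{-(2p-1)},\qquad \Delta=V/T,\qquad \bar v_i=(i+1)\Delta\quad(1\le i\le T),$$

where $c_2\le1/12$ is a small constant. Give all traps the same $L$, chosen so that $3d_1\le\gamma\Delta/T<6d_1$. Then $L=O(\log n)$, so the traps fit into dimension $n$ when $c'$ is small.

Fix any schedule and any $N<T$. If $v(N)>\Delta$, then $E_N>\Delta\ge d_1$.

Otherwise, one of the $T$ disjoint intervals $(i\Delta,(i+1)\Delta)$ contains none of $v(1),\dots,v(N)$. Let $k\le N$ be the first time with $v(k)<\bar v_i$. Then $v(k)\le i\Delta\le V$. Thus $z_i(j)\le0$ for $j<k$, and $z_i(k)\ge3d_1$.

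By Lemma 5, $|z_i(j)|\le3\gamma V/T\le18Td_1$ for all $j\ge k$. The same lemma gives

$$t_kd_1^{p-1}\ge\frac1{2V^p}\left(\frac{\gamma V}{6T^2}\right)^{p-1}=\frac{(\gamma/6)^{p-1}}{2c_2}\,T\ge18KT$$

for small $c_2$. Lemma 4, with $R=18T$, now gives $E_N\ge cd_1$.

In both cases $E_N\ge cT^{-(2p+1)}$. Since $2p+1=2r-1$ and $T\le n$, this exceeds $n^{-2r}$ for large $n$. ∎

## 5 References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," *SIAM Journal on Applied Algebra and Geometry*, 2 (2018) 140-178.

2. K.S. Al-Sultan and K.G. Murty, "Exterior Point Algorithms for Nearest Points and Convex Quadratic Programs," Technical Report 91-6, University of Michigan (Ann Arbor, MI, 1989, revised 1991).

3. I. Ben Gharbia and J.Ch. Gilbert, "Nonconvergence of the Plain Newton-min Algorithm for Linear Complementarity Problems with a P-Matrix," *Mathematical Programming*, 134 (2012) 349-364.

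4. S. Bubeck, M.B. Cohen, Y.T. Lee and Y. Li, "An Homotopy Method for $\ell_p$ Regression Provably Beyond Self-Concordance and in Input-Sparsity Time," *Proceedings of the 50th ACM Symposium on Theory of Computing* (2018).

5. F.E. Curtis, Z. Han and D.P. Robinson, "A Globally Convergent Primal-Dual Active-Set Framework for Large-Scale Convex Quadratic Optimization," *Computational Optimization and Applications*, 60 (2015) 311-341.

6. A. Deza, E. Nematollahi and T. Terlaky, "How Good Are Interior Point Methods? Klee-Minty Cubes Tighten Iteration-Complexity Bounds," *Mathematical Programming*, 113 (2008) 1-14.

7. N.I.M. Gould, "On the Convergence of a Sequential Penalty Function Method for Constrained Minimization," *SIAM Journal on Numerical Analysis*, 26 (1989) 107-128.

8. F. Goyens and G.N. Grapiglia, "Complexity of Quadratic Penalty Methods with Adaptive Accuracy under a PL Condition for the Constraints," arXiv:2601.02134 (2026).

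9. J. Renegar, "A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming," *Mathematical Programming*, 40 (1988) 59-93.
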